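\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sharp Conditions on the Delay for Approximate Controllability\\
of Heat Equations with Distributed or Nonlocal Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation on $[0,T]$ with a time-dependent delay $\tau(t)$, controlled on a subdomain through the right-hand side or through a nonlocal initial condition. Both controls are governed by the integral of $\sqrt{\log(e+1/\tau)/\tau}$. For the equation of first order in time, suppose that $\tau$, if it vanishes at $T$, is Lipschitz and nonincreasing near $T$. We prove that approximate controllability by the distributed control survives all pointwise delayed perturbations of linear growth, including upper semicontinuous convex-valued ones, if and only if $\tau(T)>0$ or the integral diverges at $T$. Otherwise, one real bounded coefficient confines all terminal states to a hyperplane. For the nonlocal control alone, we treat a constant positive delay coefficient, a multipoint condition with nonnegative weights, and a delay that changes by a bounded factor over each delay interval. The equation of Caputo order $\alpha\in(0,1]$ is then approximately controllable if and only if $\alpha=1$ and the integral over $[0,T]$ diverges.
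\end{abstract}


\section{Introduction}

This paper deals with the delay inclusion
\begin{equation}
\label{eq:sys}
D_t^\alpha u(t,x)\in \Delta u(t,x)+F\bigl(t,x,u(t,x),u(\sigma(t),x)\bigr)+1_\omega(x)\mu_1(t,x),
\end{equation}
with Dirichlet boundary conditions and the nonlocal control condition
\begin{equation}
\label{eq:nonloc}
u(0)+h(u)=u_0+1_\omega\mu_2 .
\end{equation}
Here $t\in J=[0,T]$, $D_t^\alpha$ is the Caputo derivative of order $0<\alpha\le1$, and $x$ lies in a smooth, bounded, connected open set $\Omega\subset\mathbb R^d$. The controls $\mu_1,\mu_2$ act on a nonempty open set $\omega\subset\Omega$ with $\Omega\setminus\overline\omega\neq\emptyset$. The delay argument $\sigma$ is continuous, with $0\le\sigma(t)\le t$, and $\tau(t)=t-\sigma(t)$ is the delay.

The basic question about such systems is whether they inherit approximate controllability from their linear part. Debbouche and Torres \cite{DT} introduced the control in the nonlocal condition and studied this question for abstract neutral inclusions. They admit every absolutely continuous argument $\sigma(t)\le t$, so the delay may vanish. Like many works based on the resolvent condition of \cite{BM}, they assume that the nonlinear terms are uniformly bounded. This excludes even the linear term $u(\sigma(t))$, and the size of the delay does not enter their conditions.

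For $\alpha=1$ and no delay, boundedness is unnecessary: Fabre, Puel and Zuazua \cite{FPZ} treated globally Lipschitz nonlinearities by means of parabolic unique continuation \cite{SS}. A fixed positive delay can be handled by controlling on a final interval shorter than the delay, as in \cite{LZED}. Null controllability with delay was obtained in \cite{ABDM,AFM} under a decay condition on the delayed coefficient at $T$, and the loss of smoothing caused by a constant delay is described in \cite{WYZ}. These results do not decide which vanishing delays preserve approximate controllability.

We answer that question in terms of the decreasing function
\[
\Psi(r)=\sqrt{\frac{\log(e+1/r)}{r}}\quad(r>0),\qquad \Psi(0)=\infty .
\]
Let $\alpha=1$ and, if $\tau(T)=0$, let $\tau$ be Lipschitz and nonincreasing near $T$. Theorem~\ref{thm:dist} shows that $\mu_1$ gives approximate controllability for all upper semicontinuous, convex-valued $F$ of linear growth and all bounded, completely continuous $h$ if and only if
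\begin{equation}
\label{eq:crit}
\tau(T)>0\qquad\text{or}\qquad \int_{T-\varepsilon}^{T}\Psi(\tau(t))\,dt=\infty\quad\text{for all }\varepsilon\in(0,T).
\end{equation}
For $\tau(t)=(T-t)^2|\log(T-t)|^\beta$ near $T$, this means $\beta\le3$. If \eqref{eq:crit} fails, controllability is destroyed by a linear term $a(t,x)u(\sigma(t),x)$ with $a$ real and bounded, even when the whole initial state is available as a second control. Thus a positive delay and a zero delay are both harmless, while a delay between them need not be.

The same integral governs the other control. Take a constant positive delay coefficient, a multipoint condition with nonnegative weights, and a delay that changes by a bounded factor on each interval $[\sigma(t),t]$. Theorem~\ref{thm:start} shows that $\mu_2$ alone gives approximate controllability if and only if $\alpha=1$ and $\int_0^T\Psi(\tau)\,dt=\infty$.

The function $\Psi$ has a simple origin. A mode of frequency $\xi$ decays at rate $\xi^2$ under the heat flow. Delayed feedback can limit its loss to a power of $\xi$ per delay interval, so the effective rate is $\min\{\xi^2,\tau^{-1}\log\xi\}$. The integral of this rate against $\xi^{-2}d\xi$, which is the classical test for quasi-analyticity, is comparable to $\Psi(\tau)$. For variable coefficients the modes are coupled. We then use a Carleman estimate, derived by the usual commutator method (see \cite{FI}), with a weight built from the delay. The counterexample passes from one frequency to the next, as do those of Pli\'s \cite{Plis} and Meshkov \cite{Mesh}. The delay is used to cut it off in time, and local null controls are used to accommodate the zeros of a real solution. For the use of quasi-analyticity in the control of equations without delay, see Alphonse and Martin \cite{AM}.

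Section~\ref{sec:2} collects definitions and tools. Section~\ref{sec:3} contains the two theorems on unique continuation and the two on controllability. Section~\ref{sec:4} applies them to explicit delays, and Section~\ref{sec:5} notes what is left open.


\section{Preliminaries}
\label{sec:2}

Let $H$ be the real space $L^2(\Omega)$ and let $A=-\Delta$ with Dirichlet conditions. Compositions such as $u\circ\sigma$ act on the time variable. The letters $C,c$ denote positive constants that may change from line to line, and $E_\alpha$, $E_{\alpha,\alpha}$ are the Mittag-Leffler functions.

\begin{definition}
Let $\mu_1\in L^2(J,H)$ and $u_0,\mu_2\in H$. A mild solution of \eqref{eq:sys}--\eqref{eq:nonloc} is a function $u\in C(J,H)$ that satisfies \eqref{eq:nonloc} and
\[
u(t)=E_\alpha(-t^\alpha A)u(0)+\int_0^t(t-s)^{\alpha-1}E_{\alpha,\alpha}\bigl(-(t-s)^\alpha A\bigr)\bigl[v(s)+1_\omega\mu_1(s)\bigr]ds
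\]
for some $v\in L^\infty(J,H)$ with $v\in F(t,x,u,u\circ\sigma)$ a.e. The system is approximately controllable by $\mu_i$ if, for every $u_0$, the terminal values $u(T)$ obtained by varying $\mu_i$, with the other control equal to zero, are dense in $H$.
\end{definition}

For $\alpha<1$ we only use $\mu_1=0$. We need four known results.

\begin{lemma}[See \cite{GKMR}]
\label{lem:ML}
For $0<\alpha\le1$ and $x\ge0$, one has $0<E_\alpha(-x)\le1$ and $0<E_{\alpha,\alpha}(-x)\le1/\Gamma(\alpha)$. If $\alpha<1$, then $E_\alpha(-x)\ge c_\alpha/(1+x)$ with $c_\alpha>0$.
\end{lemma}

\begin{lemma}[See \cite{Gl}]
\label{lem:KFG}
Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every multivalued self-map of $X$ with closed graph and nonempty convex values has a fixed point.
\end{lemma}

\begin{lemma}[Levinson; see {\cite[Chapter VII]{Koosis}}]
\label{lem:Lev}
Let $\nu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty\xi^{-2}\log|\nu|([\xi,\infty))\,d\xi=-\infty$. If its Fourier transform vanishes on an interval, then $\nu=0$.
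\end{lemma}

\begin{lemma}[See \cite{FZ}]
\label{lem:null}
Fix a bounded interval, an open subinterval and a time horizon. For the Dirichlet problem for $y_t-y_{xx}+qy=\mu$ with $\|q\|_\infty\le1$, every initial state $y_0$ can be steered to zero by a control supported in the subinterval, with $\|\mu\|_\infty\le C\|y_0\|_{L^2}$ and $C$ independent of $q$.
\end{lemma}

The last lemma allows us to move a source term to prescribed nearby intervals.

\begin{lemma}
\label{lem:move}
Let $0<\kappa<1$ and $\|q\|_\infty\le1$. Let $I_-\subset[-3,-1]$ and $I_+\subset[2,4]$ be intervals of length $\kappa$, and let $f$ be bounded and supported in $[0,\kappa]\times[0,1]$. There is a continuous function $\psi$ on $\mathbb R^2$, supported in $[0,2\kappa]\times[-3,4]$, such that $g=\psi_t-\psi_{xx}+q\psi-f$ is supported in $[0,2\kappa]\times(I_-\cup I_+)$ and
\[
\|\psi\|_\infty+\|\psi_x\|_\infty+\|g\|_\infty\le C_\kappa\|f\|_\infty .
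\]
\end{lemma}

\begin{proof}
Solve the Dirichlet problem on $(-4,5)$ with zero initial value and source $f+\mu$, where $\mu$ is supported in $[\kappa,2\kappa]\times I_+$ and steers the solution to zero at time $2\kappa$. Since $I_+$ contains one of finitely many fixed intervals, Lemma~\ref{lem:null} gives $\|\mu\|_\infty\le C_\kappa\|f\|_\infty$. The heat kernel bounds give the same estimate for the solution and its $x$-derivative. Multiply the solution by a compactly supported function of $x$ that equals $1$ between $I_-$ and $I_+$ and whose derivative is supported in $I_-\cup I_+$.
\end{proof}

\begin{lemma}
\label{lem:min}
Let $f$ be positive and nonincreasing near $0$, or near $\infty$. If its integral diverges at that endpoint, so does the integral of $\min\{f(t),1/t\}$.
\end{lemma}

\begin{proof}
This is clear if $f(t)\le1/t$ near the endpoint. Otherwise $f(t_j)>1/t_j$ along a sequence tending to it, and each interval $(t_j/2,t_j)$ contributes at least $1/2$.
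\end{proof}

Finally, we record the duality identity for $\alpha=1$. Suppose that $\sigma(T)=T$ and that $\sigma$ is increasing and bi-Lipschitz on $[T-S,T]$. Write $\tilde u(t)=u(T-t)$, and put $\eta(t)=T-\sigma(T-t)$. Let $\theta$ be the inverse of $\eta|_{[0,S]}$, restricted to $[0,S]$. Then $t-\theta(t)=\tilde\tau(\theta(t))$ and, for some $L\ge1$, the Lipschitz function $\theta$ satisfies
\begin{equation}
\label{eq:theta}
\theta(0)=0,\qquad \theta(t)\le t,\qquad L^{-1}\le\theta'\le L .
\end{equation}
For bounded $a_0,a_1$, let $u$ and $\varphi$ be mild solutions of the Dirichlet problems
\begin{align}
u_t-\Delta u&=a_0u+a_1\,u\circ\sigma+1_\omega\mu&&\text{on }(0,T),\label{eq:lin}\\
\varphi_t-\Delta\varphi&=\tilde a_0\varphi+\theta'\cdot(\tilde a_1\varphi)\circ\theta&&\text{on }(0,S).\label{eq:adj}
\end{align}
Both are uniquely solvable for initial values in $H$, by Volterra iteration. Integrating the derivative of $\langle\tilde u,\varphi\rangle$ and changing variables in the delayed term gives
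\begin{equation}
\label{eq:dual}
\langle u(T),\varphi(0)\rangle=\langle u(T-S),\varphi(S)\rangle+\int_{\theta(S)}^S\langle\tilde a_1\,\tilde u\circ\eta,\varphi\rangle\,dt+\int_0^S\!\!\int_\omega\tilde\mu\varphi\,dx\,dt .
\end{equation}


\section{Main Results}
\label{sec:3}

The controllability theorems use the following hypotheses.
\begin{itemize}
\item[(H$_1$)] If $\tau(T)=0$, then $\tau$ is Lipschitz and nonincreasing near $T$.
\item[(H$_2$)] $F(t,x,r,s)=[F_-(t,x,r,s),F_+(t,x,r,s)]$, where $F_-\le F_+$ are Borel functions, $F_-$ is lower and $F_+$ is upper semicontinuous in $(r,s)$, and $|F_\pm|\le M(1+|r|+|s|)$ for some $M$.
\item[(H$_3$)] The map $h:C(J,H)\to H$ is continuous, has bounded range, and sends bounded sets to relatively compact sets.
\item[(H$_4$)] There is $L\ge1$ such that $L^{-1}\tau(t)\le\tau(s)\le L\tau(t)$ whenever $\sigma(t)\le s\le t\le T$.
\end{itemize}
Hypothesis (H$_4$) holds whenever $\sigma$ is increasing and bi-Lipschitz. We begin with unique continuation for the adjoint equation.

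\begin{theorem}
\label{thm:UC}
Let $0<S\le1$. Let $\theta$ satisfy \eqref{eq:theta} and $t-\theta(t)\le\rho(\theta(t))$, where $\rho\ge0$ is continuous and nondecreasing and $\int_0^\varepsilon\Psi(\rho(t))\,dt=\infty$ for every $\varepsilon\in(0,S)$. Suppose that $\varphi\in L^2(0,S;H^1(\Omega))$ and that $\varphi_t-\Delta\varphi$ is a function satisfying
\[
|\varphi_t-\Delta\varphi|\le M\bigl(|\varphi|+|\varphi\circ\theta|\bigr).
\]
If $\varphi=0$ on $(0,S)\times\omega$, then $\varphi=0$.
\end{theorem}

\begin{proof}
\emph{Step 1. The weights.}
We construct a positive $G\in C^2(0,S)$, tending to $\infty$ at both ends, and a $C^2$ function $p(z)$, defined for large $z$, such that
\begin{equation}
\label{eq:p}
z\le p\le Ce^{z/16},\qquad \tfrac18\le p'\le p,\qquad |(pp')'|\le pp',\qquad\int^\infty\frac{dz}{p}=\infty,
\end{equation}
and such that $G(t)\le4z$ implies
\begin{gather}
|G'(t)|\le Cp(z)^2,\qquad |G''(t)|\le Cp(z)^3p'(z),\label{eq:G}\\
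G(\theta(t))\le G(t)+z,\qquad e^{G(\theta(t))-G(t)}\le Cp(z).\label{eq:Gdelay}
\end{gather}

Put $f(t)=\min\{\Psi(\rho(t)),1/t\}$. Let $\nu$ be the positive measure on $(0,S]$ with $\nu([t,S])=f(t)^2$, and set
\[
b(t)=\frac12\int(1-t/s)_+^2\,d\nu(s).
\]
Then $b\le f^2/2$, and $b(t)\ge f(2t)^2/8$ for $2t\le S$. By Lemma~\ref{lem:min}, $\int_0\sqrt b\,dt=\infty$. Also $b\in C^1$, and $-b'$ is nonnegative and nonincreasing. Define
\[
G_0(t)=\int_t^Sb(s)\,ds+80\log\frac1t,\qquad g=-G_0'=b+\frac{80}t,\qquad G(t)=G_0(t)+\frac1{S-t}.
\]
For large $z$, define $t_z$ by $G_0(t_z)=5z$, and put $X(z)=g(t_z)^2+z^4$. Since $1/t_z\le e^{z/16}$ and $g\le Ct^{-2}$, we have $X\le Ce^{z/4}$. Since $dt_z/dz=-5/g(t_z)$, the derivative $X'=10|g'(t_z)|+4z^3$ is increasing, and
\[
\int^\infty g(t_z)^{-1/2}dz=\frac15\int_0\sqrt g\,dt=\infty .
\]
Lemma~\ref{lem:min} gives $\int^\infty X^{-1/4}dz=\infty$. Now set
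\[
Y(z)=\int_0^\infty X(z+s)e^{-s}ds,\qquad p=Y^{1/4}.
\]
We have $Y'=Y-X=\int_0^\infty X'(z+s)e^{-s}ds$ and $Y''=Y'-X'$. Consequently,
\[
X(z)\le Y(z)\le X(2z)+C,\qquad Y\le Ce^{z/4},\qquad X'\le Y'\le Y,\qquad 0\le Y''\le Y' .
\]
By convexity, $Y'\ge Y/(2z)$ for large $z$, so $p'\ge p/(8z)\ge1/8$. Moreover, $(\log pp')'=Y''/Y'-Y'/(2Y)\in[-1/2,1]$. This proves \eqref{eq:p}.

If $G(t)\le5z$, then $t\ge t_z$ and $(S-t)^{-1}\le5z$. Hence $|G'(t)|\le g(t_z)+25z^2$ and $|G''(t)|\le|g'(t_z)|+250z^3\le CY'(z)$, which gives \eqref{eq:G}.

For \eqref{eq:Gdelay}, put $\gamma=t-\theta(t)$ and $\beta=2b(\theta(t))$, so that $\beta\le\Psi(\gamma)^2$. We claim that $\gamma\beta\le\log(e+\beta)$. This is clear if $\gamma\beta\le1$; otherwise $\gamma\beta\le\log(e+1/\gamma)$ and $1/\gamma<\beta$. It follows that
\begin{equation}
\label{eq:jump}
G(\theta(t))-G(t)\le\tfrac12\log(e+\beta)+80\log L .
\end{equation}
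As $\beta\le L^2t^{-2}$, the right-hand side is at most $C+G(t)/80$. This is at most $z$ when $G(t)\le4z$ and $z$ is large. Thus $G(\theta(t))\le5z$, so $\beta\le2g(t_z)\le2p(z)^2$. Inserting this in \eqref{eq:jump} completes the proof of \eqref{eq:Gdelay}.

\emph{Step 2. A Carleman estimate.}
Suppose that $\varphi=0$ on $(0,S)\times B(x_0,r_0)$, and take $r_0<r_1<r_2<r_3<\operatorname{dist}(x_0,\partial\Omega)$. We use polar coordinates about $x_0$ and integrate against $dt\,dr\,d\Sigma$ over $(0,S)\times(r_0/2,r_3)\times\Sigma$, where $\Sigma$ is the unit sphere. Tangential terms are absent if $d=1$. Put
\[
P=\partial_t-\partial_r^2-r^{-2}\Delta_\Sigma .
\]
For $K\ge2$ and large $R$, let $z(r)$ solve $z'=-Kp(z)$ with $z(r_3)=R$. \emph{The divergence in \eqref{eq:p} ensures that this solution exists on all of $[0,r_3]$, for every $R$.} Write $p=p(z(r))$ and $k=-z'=Kp$. By \eqref{eq:p},
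\[
k\ge K,\qquad z''=K^2pp'\ge Kk/8,\qquad |z'''|\le kz'' .
\]

Let $\Phi=z(r)-G(t)$. Consider a compactly supported $v$, with one time derivative and two space derivatives in $L^2$, that vanishes where $G>4z$. Then $e^\Phi P(e^{-\Phi}v)=P_1v+P_2v$, where
\[
P_1v=-v_{rr}-r^{-2}\Delta_\Sigma v+(G'-k^2)v,\qquad P_2v=v_t+2z'v_r+z''v .
\]
Put $\mathcal E=\int z''(v_r^2+k^2v^2)$. Integration by parts gives
\[
2\langle P_1v,P_2v\rangle=4\mathcal E+\int\bigl(2z'''vv_r-G''v^2-4kr^{-3}|\nabla_\Sigma v|^2\bigr).
\]
Here $2\int|z'''vv_r|\le\mathcal E$, and $\int|G''|v^2\le CK^{-4}\mathcal E$ by \eqref{eq:G}. Multiplying $P_1v$ by $kv/r$, and using $|G'|\le Ck^2$ and $|(k/r)'|\le Cz''$, we obtain
\[
4\int kr^{-3}|\nabla_\Sigma v|^2\le\|P_1v\|^2+C\int\bigl(k^3v^2+z''|vv_r|\bigr)\le\|P_1v\|^2+\frac CK\mathcal E .
\]
These constants do not depend on $K$ or $R$. We can therefore fix $K$ so that, for all large $R$,
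\begin{equation}
\label{eq:Carl}
\int p^3v^2\le\mathcal E\le\bigl\|e^\Phi P(e^{-\Phi}v)\bigr\|^2 .
\end{equation}

\emph{Step 3. Absorption of the delayed term.}
The function $w=r^{(d-1)/2}\varphi$ satisfies $|Pw|\le C(|w|+|w\circ\theta|)$. Choose smooth cutoffs $\chi,\zeta$ with values in $[0,1]$, such that $\chi=1$ on $(-\infty,3]$, $\chi=0$ on $[4,\infty)$, $\zeta=1$ on $[0,r_2]$, and $\zeta=0$ near $r_3$. By interior parabolic regularity, \eqref{eq:Carl} applies to
\[
v=e^\Phi\chi(G/z)\zeta(r)w .
\]
The derivatives $\partial_t,\partial_r,\partial_r^2$ of $\chi(G/z)$ are $O(p^2)$ and are supported where $\Phi\le-2z$. Their products with $e^\Phi$ are thus bounded. Where $\zeta$ is differentiated, $e^\Phi\le e^{z(r_2)}$.

For the delayed term, consider a point with $G(t)\le4z$ and use \eqref{eq:Gdelay}. If $G(\theta(t))\le3z$, then $e^\Phi\zeta|w\circ\theta|\le Cp|v\circ\theta|$. If not, then $G(t)\ge2z$ and $e^\Phi\le1$. Altogether,
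\[
\bigl|e^\Phi P(e^{-\Phi}v)\bigr|\le C|v|+Cp|v\circ\theta|+Ce^{z(r_2)}\bigl(|w|+|w_r|+|w\circ\theta|\bigr).
\]
Since $p$ is independent of $t$ and $\theta'\ge1/L$, estimate \eqref{eq:Carl} yields
\[
\int p^3v^2\le C\int p^2v^2+Ce^{2z(r_2)},
\]
with $C$ independent of $R$. As $p\ge R$, we get $\|v\|\le Ce^{z(r_2)}$ for large $R$. But $z(r_1)-z(r_2)\ge KR(r_2-r_1)$. Restricting to a compact time interval and letting $R\to\infty$, we find that $w=0$ for $r<r_1$.

Thus $\varphi$ vanishes on $(0,S)\times B(x_0,\operatorname{dist}(x_0,\partial\Omega))$. Since $\Omega$ is connected, a chain of balls gives $\varphi=0$.
\end{proof}

The integral condition is sharp for each monotone delay.

\begin{theorem}
\label{thm:counter}
Let $\theta$ satisfy \eqref{eq:theta} and $t-\theta(t)=\rho(\theta(t))$, where $\rho$ is nondecreasing and $\int_0^S\Psi(\rho(t))\,dt<\infty$. For every ball $B\subset\Omega$ there are $M>0$ and a real continuous function $\varphi$, with bounded spatial gradient and compact support in $[0,\theta(S))\times B$, such that
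\[
\varphi(0)\ne0,\qquad |\varphi_t-\Delta\varphi|\le M|\varphi\circ\theta|\quad\text{on }(0,S)\times\Omega .
\]
If $d=1$ or $d=3$, then $M$ can be taken arbitrarily small.
\end{theorem}

\begin{proof}
Write $B=B(x_0,2r_*)$. We seek $\varphi=r^{-(d-1)/2}w(t,r)$, with $r=|x-x_0|$ close to $r_*$. The heat operator becomes
\[
P=\partial_t-\partial_r^2+q(r),\qquad q(r)=\frac{(d-1)(d-3)}{4r^2}.
\]
The construction uses a small absolute constant $\varepsilon$, fixed in Step 2, and a large parameter $R$. All constants are independent of $R$.

\emph{Step 1. Frequencies and lengths.}
The function $\gamma(t)=t-\theta(t)$ is nondecreasing, so $\theta'\le1$. Since $\gamma(t)\ge\rho(t/L)$, the nonincreasing function $\Psi\circ\gamma$ is integrable. Hence its distribution function
\[
\Lambda(\lambda)=\bigl|\{t\in(0,S):\Psi(\gamma(t))>\lambda\}\bigr|
\]
is integrable on $(0,\infty)$. For $y\in\mathbb R$, put
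\[
\xi(y)=R\cosh y,\qquad \ell=\frac6\varepsilon\bigl[\xi\Lambda(\xi/45)+\xi^{-1/2}\bigr]*\operatorname{sech}.
\]
On intervals of length one, $\xi$ changes by a factor less than $3$. Therefore
\begin{equation}
\label{eq:ell}
\varepsilon\ell\ge2\xi\Lambda(\xi/15)+2\xi^{-1/2},\qquad |\ell'|\le\ell,\qquad|\ell''|\le\ell .
\end{equation}
Moreover, $\sup\ell\le\int\ell\le C\int_R^\infty\Lambda(\lambda/90)\,d\lambda+CR^{-1/2}\to0$ as $R\to\infty$. The substitution $r=r_*+\int_0^y\ell$ therefore maps $\mathbb R$ onto a short open interval $I$ about $r_*$. We regard $y,\xi,\ell$ as functions on $I$, and define, for $t\ge0$,
\[
N=\ell\xi\ge\xi^{1/2},\qquad Z(t,r)=\xi^2t-\varepsilon N,\qquad \mathcal D=\{Z\le\varepsilon N\}.
\]
For large $R$, the closure of $\mathcal D$ lies in $\{t<\theta(S)\}$. In $\mathcal D$,
\begin{equation}
\label{eq:Z}
Z_t=\xi^2,\qquad |Z_r|\le C\xi,\qquad |Z_{rr}|\le C\xi^2 .
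\end{equation}
When $r$ changes by $O(1/\xi)$, the quantities $\xi,\ell,N$ change by factors $1+O(1/N)$. In particular, a box of size $O(\xi^{-2})\times O(\xi^{-1})$ that meets $\{Z\le\varepsilon N/2\}$ lies in $\mathcal D$ for large $R$, and $Z$ varies by $O(1)$ on it.

\emph{Step 2. A chain of Gaussian solutions.}
For $n\in\mathbb Z$, let $r_n,\xi_n,\ell_n,N_n$ be the values at $y=n$. Put $s_n=t\xi_n/\ell_n$ and $x_n=(r-r_n)/\ell_n$. The functions
\[
W_n=\xi_n^{-2}(1+s_n)^{-1/2}\exp\Bigl(-N_n\frac{x_n^2/4-ix_n+s_n}{1+s_n}\Bigr)
\]
solve $\partial_tW_n=\partial_r^2W_n$, and
\begin{equation}
\label{eq:W}
\partial_r\log W_n=\xi_n\frac{i-x_n/2}{1+s_n},\qquad
\partial_t\log|W_n|\le-\xi_n^2\frac{1-x_n^2/4}{(1+s_n)^2}.
\end{equation}
In $\mathcal D\cap\{|y-n|\le2\}$ we have $s_n\le2e^4\varepsilon$ and $e^{-2}|y-n|\le|x_n|\le e^2|y-n|$. So if $|y-n|\le2\varepsilon\le1/2$, then $\xi^2|W_n|\ge ce^{-C\varepsilon N}$ and $\xi^2|W_{n\pm1}|\le Ce^{-cN}$, with absolute constants. Fix $\varepsilon$ so small that $2e^4\varepsilon\le1/4$ and
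\begin{equation}
\label{eq:dom}
|W_{n\pm1}|\le Ce^{-cN}|W_n|\qquad\text{in }\mathcal D\cap\{|y-n|\le2\varepsilon\}.
\end{equation}

Take $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1+\varepsilon,1-\varepsilon]$. Define
\[
V=\operatorname{Re}\sum_n\chi(y-n)W_n,\qquad m=\sum_n\chi(y-n)|W_n| .
\]
At most two terms are present at any point. By \eqref{eq:dom}, a term is cut off only where its neighbour dominates it. Hence, in $\mathcal D$ and for large $R$,
\begin{equation}
\label{eq:V}
\begin{gathered}
0<m\le C\xi^{-2},\qquad |V|\le m,\qquad |V_r|+|m_r|\le C\xi m,\qquad |V_t|+|m_t|\le C\xi^2m,\\
|V_t-V_{rr}|\le C\xi^2e^{-cN}m\le m/R .
\end{gathered}
\end{equation}
For $|y-n|\le1$, the bound $|\ell'|\le\ell$ gives $|x_n|\le e-1$, so $1-x_n^2/4\ge1/4$. Thus \eqref{eq:W} also gives
\begin{equation}
\label{eq:decay}
m_t\le-\xi^2m/60\qquad\text{in }\mathcal D .
\end{equation}

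\emph{Step 3. Intervals on which $V$ is not small.}
Fix $(t,r)$ with $Z\le\varepsilon N/2$ and $n\le y\le n+1$, and write $\xi=\xi(r)$. By \eqref{eq:W} and \eqref{eq:dom}, for $0\le x\le1$,
\[
V(t,r+x/\xi)=\operatorname{Re}\sum_{j=n}^{n+1}W_j(t,r)e^{\zeta_jx}+O\bigl(m(t,r)/N\bigr),\qquad \zeta_j=\xi^{-1}\partial_r\log W_j(t,r).
\]
Consecutive $\xi_j$ differ by a factor at least $\cosh1>3/2$, while $s_j\le1/4$. So $(\zeta_n,\zeta_{n+1})$ lies in a fixed compact set on which the two imaginary parts are positive and distinct. The four functions $e^{\zeta_jx}$, $e^{\overline{\zeta_j}x}$ are then linearly independent. By compactness, $\max_{0\le x\le1}|V(t,r+x/\xi)|\ge c\,m(t,r)$ for large $R$.

The derivative bounds in \eqref{eq:V} now give constants $c_0,\kappa\in(0,1)$ and an interval $I'\subset[r,r+1/\xi]$ of length $2\kappa/\xi$ such that $|V|\ge c_0m$ on $[t,t+4\kappa/\xi^2]\times I'$. Apply this at $(\theta(t),r)$ and use $0\le\theta'\le1$. For another such interval $I'$, we obtain
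\begin{equation}
\label{eq:good}
[t,t+4\kappa/\xi^2]\times I'\subset\mathcal G:=\{|V\circ\theta|\ge c_0\,m\circ\theta\}.
\end{equation}

\emph{Step 4. Cutting off in time and moving the error into $\mathcal G$.}
Let $w^0=\chi_1(Z)V$, where $\chi_1$ is smooth, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. Put $f=Pw^0$ and $\delta=\sup_I|q|+1/R$. By \eqref{eq:Z} and \eqref{eq:V},
\[
|f|\le\delta m\quad(Z\le0),\qquad |f|\le C\xi^2m\quad(0\le Z\le1),\qquad f=0\quad(Z\ge1).
\]
Partition $I$ into intervals $I_j$ with $\int_{I_j}\xi\,dr=1$. Their lengths satisfy $l_j\xi=1+O(1/N)$ on $I_j$. Consider the cells $[i\kappa l_j^2,(i+1)\kappa l_j^2]\times I_j$, $i\ge0$, that meet $\{Z\le1\}$.

Rescale each cell parabolically to $[0,\kappa]\times[0,1]$. The rescaled potential $l_j^2q$ is bounded by $1$ for large $R$. By \eqref{eq:good}, there are intervals $I_\pm$ as in Lemma~\ref{lem:move} such that $[0,2\kappa]\times I_\pm$ lies in the rescaled set $\mathcal G$. Apply that lemma to the restriction of $f$ to the cell, undo the scaling, and let $\psi$ be the sum of the resulting functions.

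Their supports lie in enlarged cells, which form a locally finite family with bounded overlap. On each enlarged cell, $m$ changes by a bounded factor and $Z$ varies by at most a constant $C_1$. Consequently, $w=w^0-\psi$ has the following properties:
\begin{itemize}
\item[(i)] $w=0$ for $Z>C_1+1$, and $Pw=0$ a.e. outside $\mathcal G$;
\item[(ii)] $|w|+\xi^{-1}|w_r|+\xi^{-2}|Pw|\le Cm$;
\item[(iii)] $|w-V|\le C\xi^{-2}m$ and $|Pw|\le C\delta m$ where $Z<-C_1$.
\end{itemize}
By (ii), $|w|+|w_r|\le C/\xi\to0$ at the ends of $I$, uniformly in $t$. Extending $w$ by zero therefore produces no boundary terms in $Pw$. Also $w(0)=V(0)$, which is nonzero by Step 3.

\emph{Step 5. The differential inequality.}
By (i), it suffices to consider $(t,r)\in\mathcal G$ with $Z(t,r)\le C_1+1$. By (iii), for large $R$,
\begin{equation}
\label{eq:low}
|w(\theta(t),r)|\ge\tfrac12c_0\,m(\theta(t),r)\qquad\text{if }Z(\theta(t),r)<-C_1 .
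\end{equation}
If $Z(t,r)<-C_1$, then \eqref{eq:low}, \eqref{eq:decay} and (iii) give $|Pw|\le C\delta|w\circ\theta|$.

If $Z(t,r)\ge-C_1$, then $t>\varepsilon\ell/(2\xi)\ge\Lambda(\xi/15)$ by \eqref{eq:ell}, so $\Psi(\gamma(t))\le\xi/15$. Considering separately $\gamma(t)\le1/\xi$ and $\gamma(t)>1/\xi$, we get
\[
\xi^2\gamma(t)\ge225\log\xi
\]
for large $R$. Hence $Z(\theta(t),r)=Z(t,r)-\xi^2\gamma(t)<-C_1$. Moreover, \eqref{eq:decay} gives $m(\theta(t),r)\ge\xi^3m(t,r)$. By \eqref{eq:low} and (ii), $|Pw|\le C\xi^{-1}|w\circ\theta|$.

The theorem follows with $M=C\delta$. If $d=1$ or $d=3$, then $q=0$ and $\delta=1/R$.
\end{proof}

We can now characterize the delays for which the distributed control suffices.

\begin{theorem}
\label{thm:dist}
Let $\alpha=1$ and assume (H$_1$). The following are equivalent.
\begin{itemize}
\item[(a)] For all $F$ and $h$ satisfying (H$_2$) and (H$_3$), system \eqref{eq:sys}--\eqref{eq:nonloc} is approximately controllable by $\mu_1$.
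\item[(b)] For every real $a\in L^\infty(J\times\Omega)$, the terminal values of the solutions of
\[
u_t=\Delta u+a(t,x)u(\sigma(t),x)+1_\omega\mu_1,
\]
with both $\mu_1\in L^2(J,H)$ and $u(0)\in H$ arbitrary, are dense in $H$.
\item[(c)] Condition \eqref{eq:crit} holds.
\end{itemize}
If \eqref{eq:crit} fails and $d\in\{1,3\}$, then (b) fails for coefficients of arbitrarily small norm.
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\emph{Step 1. (b) implies (c).}
Suppose that \eqref{eq:crit} fails. By (H$_1$), for small $S$ the function $\theta$ of Section~\ref{sec:2} satisfies the assumptions of Theorem~\ref{thm:counter} with $\rho=\tilde\tau$. Take $\varphi$ from that theorem, with $B\subset\Omega\setminus\overline\omega$. Define
\[
\tilde a(\theta(t),x)=\frac{(\varphi_t-\Delta\varphi)(t,x)}{\theta'(t)\varphi(\theta(t),x)},\qquad0<t<S,
\]
where the denominator is nonzero, and set $\tilde a=0$ elsewhere. Then $\|a\|_\infty\le LM$, and $\varphi$ solves \eqref{eq:adj} with $a_0=0$, $a_1=a$. All three terms on the right of \eqref{eq:dual} vanish. So every terminal value is orthogonal to $\varphi(0)\ne0$. This also proves the last assertion.

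In the remaining steps we assume (c) and prove (a). We combine linearization, as in \cite{FPZ}, with the resolvent controls of \cite{BM,DT}.

\emph{Step 2. The linearized systems.}
Let $\mathbb B$ be the closed ball of radius $2M$ in $L^\infty(J\times\Omega;\mathbb R^3)$, with $M$ from (H$_2$). We give it the weak topology of $L^2$, in which it is compact and metrizable. For $\mathbf a=(a_0,a_1,a_2)\in\mathbb B$, let $u[\mathbf a,y,\mu]$ solve \eqref{eq:lin} with the additional source $a_2$ and with $u(0)=y$.

Gronwall's inequality bounds this solution in $C(J,H)$ by $C(1+\|y\|+\|\mu\|)$. The Duhamel operator of the heat equation is compact from $L^2(J,H)$ to $C(J,H)$. By uniqueness, it follows that
\begin{equation}
\label{eq:cont}
\mathbf a_n\rightharpoonup\mathbf a,\quad y_n\to y,\quad\mu_n\rightharpoonup\mu\quad\Longrightarrow\quad u[\mathbf a_n,y_n,\mu_n]\to u[\mathbf a,y,\mu]\ \text{ in }C(J,H).
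\end{equation}
Put $\mathcal L_{\mathbf a}\mu=u[\mathbf a,0,\mu](T)-u[\mathbf a,0,0](T)$. Applying \eqref{eq:cont} to weakly convergent subsequences of unit vectors shows that $\mathbf a\mapsto\mathcal L_{\mathbf a}$ is continuous in operator norm.

Each $\mathcal L_{\mathbf a}$ has dense range. Indeed, let $\varphi_0$ be orthogonal to the range, and use controls supported in $(T-S,T)$ with $S$ small. The solution of \eqref{eq:lin} with $u(0)=0$ then vanishes on $[0,T-S]$. If $\tau(T)=0$, identity \eqref{eq:dual} shows that the solution of \eqref{eq:adj} with $\varphi(0)=\varphi_0$ vanishes on $(0,S)\times\omega$. Theorem~\ref{thm:UC}, with $\rho=\tilde\tau$, gives $\varphi_0=0$. If $\tau(T)>0$, the delayed term in \eqref{eq:lin} is zero for small $S$. The same argument then applies with $a_1=0$, $\theta(t)=t$ and $\rho=0$.

\emph{Step 3. Uniform approximation.}
Fix a target $u_T\in H$ and $\varepsilon>0$. Let $Y$ be the closed ball in $H$ with centre $u_0$ and radius $\sup\|h\|$. Since $e^{-TA}$ and the Duhamel operator are compact, the vectors
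\[
f(\mathbf a,y)=u_T-u[\mathbf a,y,0](T),\qquad(\mathbf a,y)\in\mathbb B\times Y,
\]
lie in a compact set $\mathcal K\subset H$. Write $\mathcal R(\lambda,\mathbf a)=(\lambda I+\mathcal L_{\mathbf a}\mathcal L_{\mathbf a}^*)^{-1}$. By Step 2 and the spectral theorem, the continuous functions $(\mathbf a,f)\mapsto\|\lambda\mathcal R(\lambda,\mathbf a)f\|$ decrease to zero as $\lambda\downarrow0$. By Dini's theorem, we can fix $\lambda$ so that they are less than $\varepsilon$ on $\mathbb B\times\mathcal K$. Define
\[
U(\mathbf a,y)=u\bigl[\mathbf a,y,\mathcal L_{\mathbf a}^*\mathcal R(\lambda,\mathbf a)f(\mathbf a,y)\bigr].
\]
The map $U:\mathbb B\times Y\to C(J,H)$ is continuous and bounded, and
\begin{equation}
\label{eq:close}
\|u_T-U(\mathbf a,y)(T)\|=\|\lambda\mathcal R(\lambda,\mathbf a)f(\mathbf a,y)\|<\varepsilon .
\end{equation}

\emph{Step 4. A fixed point.}
By (H$_3$), the closed convex hull $Y_0$ of $u_0-h(U(\mathbb B\times Y))$ is a compact subset of $Y$. For $U=U(\mathbf a,y)$, put
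\[
\mathbf e(U)=\frac{(U,\ U\circ\sigma,\ 1)}{1+U^2+(U\circ\sigma)^2}.
\]
Let $\mathcal F(\mathbf a,y)$ consist of all pairs $(v\,\mathbf e(U),\,u_0-h(U))$, where $v$ is a measurable selection of $F(t,x,U,U\circ\sigma)$. By (H$_2$), this is a nonempty convex subset of $\mathbb B\times Y_0$.

To check that the graph is closed, let $(\mathbf a_n,y_n)\to(\mathbf a,y)$, with corresponding $U_n$ and selections $v_n$. Along a subsequence, $U_n\to U$ and $U_n\circ\sigma\to U\circ\sigma$ a.e., and $v_n\rightharpoonup v$ in $L^2$. Mazur's lemma and the semicontinuity of $F_\pm$ show that $v$ is a selection for $U$. The functions $\mathbf e(U_n)$ are uniformly bounded and converge a.e., so $v_n\mathbf e(U_n)\rightharpoonup v\,\mathbf e(U)$.

Lemma~\ref{lem:KFG} gives a fixed point in $\mathbb B\times Y_0$. At that point $a_0U+a_1U\circ\sigma+a_2=v$ and $U(0)+h(U)=u_0$. Thus $U$ is a mild solution with $\mu_2=0$, and \eqref{eq:close} proves (a).
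\end{proof}

For smooth delays no monotonicity assumption is needed.

\begin{corollary}
\label{cor:C2}
Let $\alpha=1$ and let $\sigma$ be of class $C^2$ near $T$. Each of the properties (a) and (b) holds if and only if $\sigma(T)<T$ or $\sigma'(T)=1$.
\end{corollary}

\begin{proof}
The case $\sigma(T)<T$ is contained in Theorem~\ref{thm:dist}. If $\sigma(T)=T$, then $\sigma'(T)\ge1$. When $\sigma'(T)>1$, (H$_1$) holds and \eqref{eq:crit} fails. When $\sigma'(T)=1$, the function $\sigma$ is increasing and bi-Lipschitz near $T$, and $\tilde\tau(t)\le Ct^2$. Steps 2--4 then apply with $\rho(t)=Ct^2$.
\end{proof}

We turn to the control in the nonlocal condition.

\begin{theorem}
\label{thm:start}
Assume (H$_4$). Let $0<\alpha\le1$, let $a>0$ be constant, and take finitely many $c_k\ge0$ and $t_k\in(0,T]$. The system
\begin{equation}
\label{eq:start}
D_t^\alpha u=\Delta u+a\,u\circ\sigma,\qquad u(0)+\sum_kc_ku(t_k)=u_0+1_\omega\mu_2
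\end{equation}
is approximately controllable by $\mu_2$ if and only if
\[
\alpha=1\qquad\text{and}\qquad\int_0^T\Psi(\tau(t))\,dt=\infty .
\]
\end{theorem}

\begin{proof}
\emph{Step 1. Reduction to a multiplier.}
We have $u(t)=y(t,A)u(0)$, where
\[
y(t,\lambda)=E_\alpha(-\lambda t^\alpha)+a\int_0^t(t-s)^{\alpha-1}E_{\alpha,\alpha}\bigl(-\lambda(t-s)^\alpha\bigr)y(\sigma(s),\lambda)\,ds .
\]
Iteration and Lemma~\ref{lem:ML} give $E_\alpha(-\lambda t^\alpha)\le y(t,\lambda)\le E_\alpha(at^\alpha)$. Hence \eqref{eq:start} has a unique solution, and
\[
u(T)=\Xi(A)(u_0+1_\omega\mu_2),\qquad\Xi(\lambda)=\frac{y(T,\lambda)}{1+\sum_kc_ky(t_k,\lambda)} .
\]
The function $\Xi$ is positive and comparable to $y(T,\cdot)$. Since $\Xi(A)$ is self-adjoint and injective, approximate controllability holds exactly when no nonzero element of its range vanishes on $\omega$.

If $\alpha<1$, then $\Xi(\lambda)\ge c/(1+\lambda)$. The range contains $C_c^\infty(\Omega\setminus\overline\omega)$, so controllability fails. From now on $\alpha=1$.

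\emph{Step 2. The size of the multiplier.}
For $\xi\ge e$, put
\[
\vartheta(t)=\min\Bigl\{\xi^2,\frac{\log\xi}{\tau(t)}\Bigr\},\qquad\Theta(\xi)=\int_0^T\vartheta(t)\,dt .
\]
The function $\Theta$ is nondecreasing. For $Y_b(t)=\exp(-b\int_0^t\vartheta)$, we have
\[
\frac{Y_b'+\xi^2Y_b-aY_b\circ\sigma}{Y_b}=\xi^2-b\vartheta(t)-a\exp\Bigl(b\int_{\sigma(t)}^t\vartheta\Bigr).
\]
By (H$_4$), the last integral is at most $L\log\xi$, and it is at least $L^{-1}\log\xi$ whenever $\vartheta(t)<\xi^2$. So, for large $\xi$, the right-hand side is nonnegative if $b=1/(2L)$ and nonpositive if $b=3L$. The positivity of the Volterra kernel gives
\begin{equation}
\label{eq:two}
e^{-3L\Theta(\xi)}\le y(T,\xi^2)\le e^{-\Theta(\xi)/(2L)}\qquad\text{for large }\xi .
\end{equation}
By Tonelli's theorem,
\[
\int_e^\infty\frac{\Theta(\xi)}{\xi^2}\,d\xi=\int_0^T\!\!\int_e^\infty\min\Bigl\{1,\frac{\log\xi}{\tau(t)\xi^2}\Bigr\}\,d\xi\,dt .
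\]
The inner integral is comparable to $\Psi(\tau(t))$; for small $\tau(t)$, split it where $\xi^2/\log\xi=1/\tau(t)$. Thus $\int_e^\infty\Theta(\xi)\xi^{-2}d\xi$ and $\int_0^T\Psi(\tau)\,dt$ diverge together.

\emph{Step 3. The divergent case.}
Let $(e_j)$ be an orthonormal basis with $Ae_j=\xi_j^2e_j$ and $\xi_j>0$. Suppose that $v=\Xi(A)f$ vanishes on $\omega$, and take $\psi\in C_c^\infty(\omega)$. By finite speed of propagation for the wave equation, $\langle v,\cos(s\sqrt A)\psi\rangle=0$ for small $|s|$. This function of $s$ is the Fourier transform of
\[
\nu=\frac12\sum_j\langle v,e_j\rangle\langle\psi,e_j\rangle(\delta_{\xi_j}+\delta_{-\xi_j}).
\]
By \eqref{eq:two} and the Cauchy--Schwarz inequality, $|\nu|([\xi,\infty))\le Ce^{-\Theta(\xi)/(2L)}$ for large $\xi$. Lemma~\ref{lem:Lev} gives $\nu=0$. As $\psi$ is arbitrary, the projection of $v$ on each eigenspace vanishes on $\omega$. Eigenfunctions are analytic in $\Omega$, so $v=0$.

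\emph{Step 4. The convergent case.}
We use Ingham's product \cite{Ingham} together with the wave functional calculus of \cite{CGT}. Put $n_k=\lceil3L\Theta(2^{k+1})\rceil$, so that $\sum_k2^{-k}n_k<\infty$. The function
\[
\Pi_K(\xi)=\prod_{k\ge K}\Bigl(\frac{\sin(e2^{-k}\xi)}{e2^{-k}\xi}\Bigr)^{n_k}
\]
is the Fourier transform of an even probability measure $\pi_K$ supported in $[-\varepsilon_K,\varepsilon_K]$, where $\varepsilon_K=e\sum_{k\ge K}2^{-k}n_k\to0$. For $2^k\le\xi\le2^{k+1}$ and $k\ge K$, we have $|\Pi_K(\xi)|\le e^{-n_k}\le e^{-3L\Theta(\xi)}$. By \eqref{eq:two}, the sequence $\Pi_K(\xi_j)/\Xi(\xi_j^2)$ is bounded.

Take $0\ne f\in C_c^\infty(\Omega\setminus\overline\omega)$. Then
\[
v_K=\Pi_K(\sqrt A)f=\int\cos(s\sqrt A)f\,d\pi_K(s)
\]
lies in the range of $\Xi(A)$. For large $K$, it vanishes on $\omega$ by finite speed of propagation, and it is nonzero because $v_K\to f$. So controllability fails.
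\end{proof}


\section{An Example}
\label{sec:4}

Let $\Omega=(0,\pi)$, $\omega=(0,1)$ and $T=1$. For real $\beta_0,\beta_1$, consider the delay
\[
\tau(t)=\varepsilon\,t^2(1-t)^2\Bigl(\log\frac et\Bigr)^{\beta_0}\Bigl(\log\frac e{1-t}\Bigr)^{\beta_1},
\]
with $\varepsilon>0$ so small that $|\tau'|\le1/2$. Both (H$_1$) and (H$_4$) hold. At a small distance $s$ from the endpoint $i\in\{0,1\}$, the function $\Psi(\tau)$ is comparable to $s^{-1}(\log(1/s))^{(1-\beta_i)/2}$. Its integral diverges there exactly when $\beta_i\le3$.

By Theorem~\ref{thm:dist}, all first-order systems satisfying (H$_2$) and (H$_3$) are approximately controllable by $\mu_1$ if $\beta_1\le3$. If $\beta_1>3$, an arbitrarily small linear delayed term destroys this property. By Theorem~\ref{thm:start}, system \eqref{eq:start} is approximately controllable by $\mu_2$ exactly when $\alpha=1$ and $\min\{\beta_0,\beta_1\}\le3$.

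Analytic delay arguments already show both kinds of behaviour. The argument $\sigma(t)=\sin t$, used in the example of \cite{DT}, has $\tau(t)\sim t^3/6$ at $0$. Hence \eqref{eq:start} is approximately controllable for $\alpha=1$ and for no smaller order. With $\sigma(t)=t/2$, it is approximately controllable for no order. With $\sigma(t)=t^2$, Corollary~\ref{cor:C2} shows that property (a) of Theorem~\ref{thm:dist} holds for every terminal time $T<1$ and fails for $T=1$.


\section{Conclusion}
\label{sec:5}

Once the delayed term is allowed to grow linearly, approximate controllability of the undelayed part no longer decides that of the full system. For the first-order heat inclusion with a distributed control, and under (H$_1$), the missing condition is exactly \eqref{eq:crit}. For the constant-coefficient system \eqref{eq:start}, and under (H$_4$), the nonlocal control succeeds exactly when $\alpha=1$ and the same integrand is not integrable on $[0,T]$.

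We have not treated the neutral term of \cite{DT}, and Theorem~\ref{thm:dist} concerns only $\alpha=1$. It would also be of interest to find the exact condition for the distributed control when the delay oscillates as it tends to zero. In that case Theorem~\ref{thm:UC} still gives a sufficient condition, in terms of a monotone majorant, provided $\sigma$ is increasing and bi-Lipschitz near $T$.


\end{document}
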